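# Pattern recognition with rare and weak features when the remaining features are arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two equally likely classes in dimension $d$ with $n=d^{\theta+o(1)}$ observations, $0<\theta<1$. An unknown set of at least $d^{1-\beta}$ features is jointly normal within each class. Its standardized effects lie between $\sqrt{2r\log d/n}$ and a fixed multiple of this value, and the largest eigenvalue of its correlation matrix is at most $b_0$. Nothing is assumed about the other features.

Suppose that $d^{1-\beta}/(nb_0)=d^{\gamma+o(1)}$ is at least $\log^2d$, and put $t=\min\{1,(\sqrt{\beta+\gamma}-\sqrt\gamma)^2/r\}$. For $\gamma\le\beta/3$ we prove that the minimax misclassification probability converges to $t/2$. If all features are normal with an arbitrary common covariance matrix, it converges to $\Phi(-\sqrt{1/t-1})$. One adaptive polynomial-time rule attains both limits. The known jump of the error from $1/2$ to $0$ is thus replaced by a continuous curve which never reaches zero. For $\gamma>\beta/3$ our upper and lower bounds differ, and we show that each distribution-free bound is exact in a neighbouring model.

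*AMS subject classifications:* 62H30, 62C20, 62H20

*Keywords:* Canonical correlation; Feature ranking; High dimension low sample size; Minimax error; Naive Bayes rule

## 1. Introduction

Let $X$ be a $d$-dimensional random vector with a label $Y=\pm1$, where both labels are equally likely. We want to predict $Y$ from $X$ after seeing $n\ll d$ labelled vectors. If the classes are normal with means $\nu\pm\mu$ and covariance matrix $\Sigma$, then the best cut-off for a linear variate $w^TX$ has error probability

$$h(t)=\Phi\left(-\sqrt{1/t-1}\right),\qquad t=\frac{w^T\Sigma w}{w^T\Sigma w+(w^T\mu)^2}.\tag{1}$$

Here $\Phi$ is the standard normal distribution function, $h(0)=0$, and $1-t$ is the squared canonical correlation between $w^TX$ and $Y$.

In the high dimension low sample size (HDLSS) setting, $w$ is often obtained from the naive Bayes rule. Bickel and Levina [2] and Fan and Fan [7] bound its error. Tamatani, Koch and Naito [21] derive the rule from canonical correlations and sharpen the bound. These results restrict the largest eigenvalue of the correlation matrix of *all* features. The selection procedures FAIR of [7] and NACC of [21] aim at something weaker: they look for a *subset* of features whose signal is large relative to its own largest eigenvalue. This suggests asking what can be achieved if we know only that such a subset exists.

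When the other features are independent noise, the answer is known from Donoho and Jin [6], Jin [16] and Ingster, Pouet and Tsybakov [15]. For rare and weak useful features, the limiting error jumps from $1/2$ to $0$ as their strength $r$ crosses a critical value. Fan, Jin and Yao [8] extend this phase diagram to sparse precision matrices. Hall and Jin [10] and Kotekal and Gao [18] study the related detection problem under particular strong correlations. In these models the other features have no mean difference. Real data also contain redundant features, which are related to the label but repeat the same imperfect information.

Arbitrary additional features are allowed in learning theory. Multiplicative updates [17,19] and margin bounds [20] give guarantees which, in our calibration, are of order $1/r$ up to constant or logarithmic factors. Grønlund et al. [9] give lower bounds of margin type for specially constructed distributions. These results do not determine the limiting error.

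We determine that limit when the useful features are sufficiently rare, in the sense $\gamma\le\beta/3$ of Section 2. For independent useful features, let $\rho$ be the critical value of Donoho and Jin. Then for $r>\rho$ the minimax error tends to

$$\frac{\rho}{2r}\quad\text{in general},\qquad \Phi\left(-\sqrt{r/\rho-1}\right)\quad\text{for normal classes}.$$

By (1), the second limit corresponds to a squared canonical correlation of $1-\rho/r$. Correlated useful features are covered by a change of $\rho$. To our knowledge these limits are new, as is the failure of every rule to be uniformly consistent for normal classes at any fixed $r$.

Section 2 describes the model, and Section 3 gives lower bounds. Section 4 presents the rule and the exact limits. Section 5 deals with $\gamma>\beta/3$, where our answer is partial. We close with a discussion in Section 6. Proofs are collected in the Appendix.

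## 2. The hidden subset model

### 2.1. The empirical setting

Fix $0<\beta<1$, $r>0$ and $A\ge1$, and put

$$L=\sqrt{2\log d},\qquad a=L\sqrt{r/n}.$$

Limits are taken as $d\to\infty$. The data and the new observation are $n+1$ independent copies of $(X,Y)$.

**Condition A.** There is a set $S$ of at least $d^{1-\beta}$ features such that, given $Y$, $X_S\sim N(\nu+Y\mu,\Sigma_S)$. The variances $\sigma_j^2$ are positive, and the correlation matrix of $\Sigma_S$ has largest eigenvalue at most $b_0$.

**Condition B.** $a\le|\mu_j|/\sigma_j\le Aa$ for all $j\in S$.

**Condition C.** $n=d^{\theta+o(1)}$ with $0<\theta<1$. The sequence $b_0=b_0(d)\ge1$ satisfies, for some $\gamma\ge0$,

$$\frac{d^{1-\beta}}{nb_0}=d^{\gamma+o(1)}\qquad\text{and}\qquad\frac{d^{1-\beta}}{nb_0}\ge\log^2d .$$

Let $\Gamma$ be the set of all distributions which satisfy Conditions A and B. The set $S$, the signs of the effects, the centres and the variances are unknown. Features outside $S$ need have no moments, and may depend in any way on each other, on $X_S$ and on $Y$.

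Let $\Gamma_N\subset\Gamma$ consist of the distributions whose two classes are normal with a common, possibly singular, covariance matrix. For a parameter space $\Gamma'$ we write

$$W(\Gamma')=\inf_{\hat\delta}\ \sup_{\Gamma'}\ P\{\hat\delta(X)\ne Y\},$$

where the infimum is over all rules, including randomized ones.

The exponent $\gamma$ measures the quality of the hidden subset. The population naive Bayes rule restricted to $S$ has error at most $\Phi(-\sqrt{|S|a^2/b_0})$. This tends to zero, and it is at most $\exp(-d^{\gamma+o(1)})$.

### 2.2. Two critical values

Define

$$\rho_+=\left(\sqrt{\beta+\gamma}-\sqrt\gamma\right)^2,\qquad
\rho_-=\begin{cases}\rho_+,&\gamma\le\beta/3,\\ \max\{0,(\beta-\gamma)/2\},&\gamma>\beta/3,\end{cases}\tag{2}$$

and put $t_\pm=\min\{1,\rho_\pm/r\}$.

If $b_0=1$, then $\gamma=1-\theta-\beta$. In this case $0<\gamma<\beta$ is the rare and weak regime of [6,8], and $\rho_-$ is their phase boundary.

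## 3. Lower bounds for the error probability

**Theorem 1.** *Under Condition C,*

$$\liminf W(\Gamma)\ge t_-/2,\qquad \liminf W(\Gamma_N)\ge h(t_-).$$

*In particular, if $\gamma<\beta$, then for no fixed $r$ is there a rule whose error tends to zero uniformly on $\Gamma_N$.*

In the proof, every feature outside $S$ measures the same imperfect copy $U$ of the label. Useful and redundant features then differ only through $Y-U$. If $E(Y-U)^2=t$, the strength available for telling them apart falls from $r$ to $rt$.

The construction needs very little dependence. For $b_0=1$ the normal example has one common factor, and its pairwise correlations are $O(\log d/n)$.

Marginal ranking does much worse than Theorem 1 requires. Let $\lceil d/2\rceil$ features be copies of one $N(L^2Y/\sqrt n,1)$ variable. Let the others be independent and normal with unit variance, with effect $a$ on $S$ and no effect elsewhere. With probability tending to one, both FAIR and NACC rank the copies first and give them the largest weight, $\hat b$ say.

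If $k$ features are retained, at least $k/2$ of them are copies. Hence $|w^T\mu|\le k\hat bL^2/\sqrt n$ and $w^T\Sigma w\ge(k\hat b/2)^2$. By (1), the error tends to $1/2$ for every $r$ and every choice of $k$.

## 4. Feature ranking by residuals

Our rule ranks a feature by its covariance with the part of the label that is not yet explained. It revises the ranking after each observation. The update is the product form of exponential weighting of Cesa-Bianchi, Mansour and Stoltz [4], used for regression as in Kivinen and Warmuth [17].

We write $[x]_c$ for $x$ truncated to $[-c,c]$, and put $n'=\lceil n/L\rceil$.

**Step 1.** Split the data into parts I, II and III of sizes $n'$, $m=n-2n'$ and $n'$. Let $\hat\nu_j$ and $\hat s_j$ be the sample mean and standard deviation of feature $j$ in part I, ignoring labels. Put

$$x_j(X)=[(X_j-\hat\nu_j)/\hat s_j]_{L^2}.$$

Features with $\hat s_j=0$ are set to zero. The *first sample* consists of the pairs $(x(X_i),Y_i)$ of part II.

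**Step 2.** Let $\mathbf Y$ be the vector of labels of part II. Draw a standard normal vector $\mathbf Z$ of length $m-n'$. If $\|\mathbf Z\|^2>\sum_i(Y_i-\bar Y)^2$, omit this step.

Otherwise choose an $(m-n')\times m$ matrix $Q$ with orthonormal rows, depending only on $\mathbf Y$ and $\mathbf Z$, such that $Q\mathbf 1=0$ and $Q\mathbf Y=\mathbf Z$. Put $X_i'=\sum_kQ_{ik}X_k$. The *second sample* has features $[X'_{ij}/\hat s_j]_{L^2}$ and labels $[Z_i]_L$.

**Step 3.** For each sample $(x_i,y_i)$ and each pair $c,\eta\in\{k\sqrt{L/n}:k=1,\dots,\lfloor L\rfloor\}$, run the following sweep. Start from $\omega^\pm_{1j}=1$, and for $i=1,2,\dots$ put

$$V_i(x)=\frac{\sum_j(\omega_{ij}^+-\omega_{ij}^-)x_j}{\sum_j(\omega_{ij}^++\omega_{ij}^-)},\qquad p_i=[V_i(x_i)/c]_L,\qquad e_i=y_i-p_i,$$

$$\omega_{i+1,j}^\pm=\omega_{ij}^\pm(1\pm\eta e_ix_{ij}).$$

**Step 4.** Consider all rules $\pm\operatorname{sign}\{V(x(X))-\vartheta\}$, where $V$ is a variate from Step 3 and $\vartheta\in[-\infty,\infty]$. Let $\hat\delta$ be one with the fewest errors on part III.

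To obtain $Q$, pad $\mathbf Z$ to a vector in $\mathbb R^{m-1}$ with the same length as the centred label vector. Then take an isometry from $\mathbf 1^\perp$ which maps the latter to the former. The weights in Step 3 are positive for large $d$. The rule takes $O(dn^2\log d)$ operations and does not use $\beta$, $\gamma$, $r$, $A$ or $b_0$.

**Theorem 2.** *Under Condition C,*

$$\limsup\ \sup_{\Gamma}P\{\hat\delta(X)\ne Y\}\le t_+/2,\qquad \limsup\ \sup_{\Gamma_N}P\{\hat\delta(X)\ne Y\}\le h(t_+).$$

Theorems 1 and 2 give our main result.

**Corollary 3.** *Suppose that Condition C holds with $\gamma\le\beta/3$, and put $t=\min\{1,(\sqrt{\beta+\gamma}-\sqrt\gamma)^2/r\}$. Then*

$$W(\Gamma)\to t/2,\qquad W(\Gamma_N)\to\Phi\left(-\sqrt{1/t-1}\right),$$

*and $\hat\delta$ attains both limits.*

For $\gamma=0$ the corollary imposes no further restriction on $\beta$, and $t=\min\{1,\beta/r\}$. For $b_0=1$ it covers $\frac34(1-\theta)\le\beta<1-\theta$. Table 1 evaluates the limits in the second case.

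**Table 1.** Limiting minimax error for $b_0=1$ and $0<\gamma\le\beta/3$, with $\rho=\rho_\pm$.

| Features outside $S$ | $r<\rho$ | $r=2\rho$ | $r=5\rho$ | $r=10\rho$ |
|---|---|---|---|---|
| Independent noise [6,15,16] | 0.5 | 0 | 0 | 0 |
| Normal, any means and common covariance | 0.5 | 0.159 | 0.023 | 0.001 |
| Arbitrary | 0.5 | 0.25 | 0.1 | 0.05 |

Two ideas make the constants exact.

First, the usual analysis of Step 3 compares the sweep with the average of the useful features, which leads to $\beta/r$. We compare it with those useful features whose noise happens to agree with the residuals. Such features exist for every resid\-ual vector simultaneously (Lemma 1), and this lowers $\beta$ to $\rho_+$.

Second, Step 2 turns normal classes into a jointly normal regression. There a nonlinear function of a linear variate cannot predict better than the best linear function of it. A bound for the truncated prediction $p_i$ therefore bounds a canonical correlation.

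## 5. The range $\gamma>\beta/3$

In this range $\rho_-<\rho_+$. For $r>\rho_-$ we have not determined the limits of $W(\Gamma)$ and $W(\Gamma_N)$. We can show that both critical values are exact for natural variants of $\Gamma$.

Let $\Gamma_E$ consist of all exchangeable distributions of the $n+1$ labelled observations for which the pairs $(X_{iS},Y_i)$ are independent and satisfy Conditions A and B. This enlarges $\Gamma$. It allows, for example, the other features to be normalized jointly across all observations.

**Theorem 4.** *Under Condition C, $W(\Gamma_E)\to t_+/2$.*

For $b_0=1$, let $\Gamma_F\subset\Gamma$ consist of the factor models $X=M+\xi$ with the following properties. The noise $\xi\sim N(0,I_d)$ is independent of $(M,Y)$. There are fixed signs such that $M_j=\pm aY$ for at least $d^{1-\beta}$ indices $j$. The other components of $M$ are arbitrary, so the number and strength of the factors are unrestricted.

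**Theorem 5.** *Under Condition C with $b_0=1$, $W(\Gamma_F)\to t_-/2$.*

Thus in factor models uniformly consistent classification is possible exactly when $\beta\le(1-\theta)/2$. The rule behind Theorem 5 uses the parameters of the model and is not computationally efficient.

## 6. Discussion

We have examined the naive Bayes model under the assumption that it describes only an unknown subset of the features. For $\gamma<\beta$, the error on that subset tends to zero, while the minimax error stays positive at every fixed signal strength. For $\gamma\le\beta/3$ we have found its limit, and ranking by residuals attains it.

The main question left open concerns $\Gamma$ and $\Gamma_N$ for $\gamma>\beta/3$. We conjecture that Theorem 1 is sharp there. By Theorem 4, a proof for $\Gamma$ must use independence of the observations and not just their exchangeability.

Our results are asymptotic. Some remainder terms decay only as powers of $1/\log d$, and we make no claim about performance in samples of moderate size.

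## Appendix

The letter $C$ denotes constants which do not depend on $d$. Uniform statements are proved along an arbitrary sequence of distributions in the parameter space.

We use Gaussian concentration in the following form [3]. If $F$ is an $\ell$-Lipschitz function of a standard normal vector, then $\operatorname{Var}F\le\ell^2$ and $P\{\pm(F-EF)\ge x\}\le e^{-x^2/(2\ell^2)}$.

For $p>1$ put $f(p)=(\beta+\gamma)/p-\gamma/(p-1)$. Differentiation gives

$$\rho_+=\sup_{p>1}f(p),\qquad \rho_-=\max\Big\{0,\sup_{1<p\le2}f(p)\Big\}.$$

We also have

$$\beta+\gamma-p\beta+p(p-1)s=p(p-1)\{s-f(p)\}.\tag{3}$$

**Proof of Theorem 1.** We may assume $t_->0$. Fix $0<t<t_-$, and choose $p\in(1,2]$ with $rt<f(p)$.

Take $d'=\lfloor d/\lfloor b_0\rfloor\rfloor$ distinct features and repeat each $\lfloor b_0\rfloor$ times. Fill any remaining coordinates with independent noise. By Condition C, $d'a^2=d^{\beta+\gamma+o(1)}$.

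Let $I_1,\dots,I_{d'}$ be independent Bernoulli variables with mean $\varepsilon=4d^{-\beta}$. They form a prior on the parameter. Let $U$ be a random variable with $E(Y-U)^2=t$, and put

$$X_j=aU+I_ja(Y-U)+\xi_j,$$

with independent standard normal $\xi_j$. The features with $I_j=1$, together with their repeats, satisfy Conditions A and B with prior probability tending to one. It therefore suffices to bound the Bayes error from below.

Reveal $U$ for all observations, including the new one, and subtract $aU$ from every feature. The training information on $I_j$ is then a variable $z_j\sim N(I_j\tau,1)$, where

$$\tau^2=a^2\sum_{i\le n}(Y_i-U_i)^2=\{rt+o_P(1)\}L^2.$$

Let $\Lambda_j=\exp(\tau z_j-\tau^2/2)$. The posterior probability $\pi_j$ of $I_j=1$ satisfies $\pi_j\le\min\{1,2\varepsilon\Lambda_j\}\le(2\varepsilon\Lambda_j)^{p-1}$. Hence, given $\tau$,

$$E\pi_j^2=\varepsilon E(\pi_j\mid I_j=1)\le2\varepsilon^pe^{p(p-1)\tau^2/2}.$$

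By (3), $a^2\sum_j\pi_j^2=o_P(1)$.

Now condition on the training data and on $(Y,U)$ for the new observation. Its shifted features are independent, with laws $(1-\pi_j)N(0,1)+\pi_jN(a(Y-U),1)$. Their $\chi^2$ divergence from $N(0,I_{d'})$ is

$$\prod_j\left\{1+\pi_j^2\big(e^{a^2(Y-U)^2}-1\big)\right\}-1=o_P(1).$$

Replacing them by pure noise therefore changes every error probability by $o(1)$. After this replacement only $U$ carries information on $Y$.

For $\Gamma$, let $U=0$ with probability $t$, independently of $Y$, and let $U=Y$ otherwise. The Bayes error based on $U$ is $t/2$.

For $\Gamma_N$, let $U=(1-t)Y+\sqrt{t(1-t)}\,\zeta$, with $\zeta$ standard normal. Again $E(Y-U)^2=t$, and the Bayes error is $h(t)$.

Letting $t\uparrow t_-$ completes the proof. $\square$

The proof of Theorem 2 rests on two lemmas. We write $\circ$ for the entrywise product.

**Lemma 1.** *Assume Condition C. Let $\xi_j$, $j\in S'$, be the columns of a matrix with at most $n$ independent $N(0,R)$ rows. Here $R$ is a correlation matrix with largest eigenvalue at most $b_0$, and $d^{1-\beta}/L\le|S'|\le d$. Fix $t,\kappa>0$, and fix $q$ with $q=0$ or $0<q<\sqrt\gamma$.*

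*With probability tending to one the following holds for every $e$ with $\|e\|_\infty\le2L$ and $\|e\|^2\ge tn$. At least $d^{1-\beta-q^2-o(1)}$ indices $j$ satisfy*

$$e^T\xi_j\ge(qL-2)\|e\|,\qquad \|e\circ\xi_j\|\le(1+2\kappa)\|e\|.\tag{4}$$

**Proof.** Fix $e$ and define

$$B=\{z:\ e^Tz\ge qL\|e\|,\ \|e\circ z\|\le(1+\kappa)\|e\|\}.$$

The map $z\mapsto\|e\circ z\|$ is $2L$-Lipschitz, and its Gaussian mean is at most $\|e\|$. Thus

$$P(\xi_j\in B)\ge\Phi(-qL)-e^{-\kappa^2tn/(8L^2)}\ge\tfrac12\Phi(-qL)=d^{-q^2-o(1)}.$$

Put

$$F=\Big\{\sum_{j\in S'}\big(1-\operatorname{dist}(\xi_j,B)\big)_+^2\Big\}^{1/2}.$$

Then $EF^2\ge|S'|\Phi(-qL)/2$. By Condition C, $EF^2/(nb_0L^2)\to\infty$. For $q=0$ this uses the lower bound $\log^2d$ in that condition.

The function $F$ is $1$-Lipschitz in the Frobenius norm of the matrix. It is therefore $\sqrt{b_0}$-Lipschitz in the underlying standard normal variables. It follows that $(EF)^2\ge EF^2-b_0$ and

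$$P(F\le EF/2)\le\exp\{-(EF)^2/(8b_0)\}.$$

The admissible vectors $e$ have a $1/d$-net of size at most $\exp(CnL^2)$. With probability tending to one, $F>EF/2$ at every point of the net.

At such a point, at least $F^2\ge d^{1-\beta-q^2-o(1)}$ columns lie within distance one of $B$. They satisfy $e^T\xi_j\ge(qL-1)\|e\|$ and $\|e\circ\xi_j\|\le(1+\kappa)\|e\|+2L$.

Finally, $\max_j\|\xi_j\|\le n\le d$ with probability tending to one. Moving $e$ by $1/d$ then changes each left-hand side by at most one. Since $\|e\|/L\to\infty$, (4) follows. $\square$

**Lemma 2.** *Assume Conditions A–C, and fix $t$ with $\rho_+/r<t<1$. There is a grid pair $(c,\eta)$, determined by the features in $S$ in part I, such that the sweep of the first sample has $\sum_ie_i^2<tn$ with probability tending to one. This holds whatever the values of the features outside $S$. On $\Gamma_N$ it also holds for the second sample.*

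**Proof.** *Choice of the pair.* With probability tending to one, $|\sigma_j/\hat s_j-1|\le1/L$ for all $j\in S$. Moreover $E(\hat\nu_j-\nu_j)^2\le2\sigma_j^2L/n$. By Markov's inequality, with probability tending to one at least half of $S$ has $|\hat\nu_j-\nu_j|/\hat s_j\le L^{3/4}/\sqrt n$.

The numbers $a_j=|\mu_j|/\hat s_j$ occupy $O(\sqrt L)$ cells of the grid. Hence there are a grid point $c$ and a set $S'$ of at least $d^{1-\beta}/L$ of these well-centred features such that $|a_j-c|\le\sqrt{L/n}$ on $S'$. In particular,

$$\{\sqrt r-o(1)\}L\le c\sqrt n\le CL.$$

Put $\lambda=\sqrt{\beta+\gamma}$, and let $\eta$ be the grid point nearest to $\lambda L/\sqrt{tn}$.

The sweep is symmetric in the signs of the features, so we may take $\mu_j>0$ on $S'$. With probability tending to one these features are never truncated. Given part I, we then have

$$x_{ij}=a_jy_i+v_j+s_j\xi_{ij},\qquad |v_j|\le L^{3/4}/\sqrt n,\quad|s_j-1|\le1/L,\tag{5}$$

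with $(\xi_{ij})$ as in Lemma 1 and $\|y\|^2\le n$.

Step 2 is carried out with probability tending to one, because $n'/\sqrt n\to\infty$. On $\Gamma_N$, with $\mu$ now denoting the full half mean difference, it gives

$$X_i'=Z_i\mu+\epsilon_i'.\tag{6}$$

Given $(\mathbf Y,\mathbf Z)$, the $\epsilon_i'$ are independent $N(0,\Sigma)$. With probability tending to one we also have $\max_i|Z_i|\le L$ and $\|\mathbf Z\|^2\le n$. So (5) holds for the second sample, with $v_j=0$.

*Upper bound for the total weight.* Suppose that the running sum of the $e_i^2$ reaches $tn$, and stop the sweep when this first happens. Let $e$ be the vector of residuals up to that time, padded with zeros. Then $\|e\|_\infty\le2L$ and $tn\le\|e\|^2\le tn+4L^2$. Let $\Omega$ be the sum of the $2d$ weights after the last update.

Observation $i$ multiplies the total weight by $1+\eta e_iV_i(x_i)$. Since $|y_i|\le L$, the definition of $p_i$ gives $e_iV_i(x_i)\le ce_ip_i$. Therefore

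$$\log\Omega\le\log(2d)+\eta c\,(e^Ty-\|e\|^2).\tag{7}$$

*Lower bound for the total weight.* Let $j\in S'$ satisfy (4). We use $\log(1+v)\ge v-v^2/2-|v|^3$ for $|v|\le1/2$, with $v=\eta e_ix_{ij}=O(L^4/\sqrt n)$. The cubic terms sum to $o(1)$. By (4) and (5),

$$\eta\sum_ie_ix_{ij}\ge\eta c\,e^Ty+\eta qL\|e\|-o(L^2),$$

$$\eta^2\sum_ie_i^2x_{ij}^2\le(1+2\kappa)^2\eta^2\|e\|^2+o(L^2).$$

Summing the weights of the indices supplied by Lemma 1 gives

$$\log\Omega\ge\tfrac12(1-\beta-q^2)L^2+\eta c\,e^Ty+\eta qL\|e\|-\tfrac12(1+2\kappa)^2\eta^2\|e\|^2-o(L^2).\tag{8}$$

Lemma 1 holds for all admissible $e$ at once, so the dependence of $e$ on the data is harmless.

*Comparison.* We have $\eta\|e\|=\{\lambda+o(1)\}L$ and $c\|e\|\ge\{\sqrt{rt}-o(1)\}L$. Hence (7) and (8) imply

$$\lambda\sqrt{rt}+\lambda q-\tfrac12(1+2\kappa)^2\lambda^2-\tfrac12(\beta+q^2)\le o(1).$$

At $q=\sqrt\gamma$ and $\kappa=0$ the left-hand side equals $\lambda(\sqrt{rt}-\sqrt{\rho_+})>0$. It remains positive for an admissible $q$ sufficiently near $\sqrt\gamma$ and a sufficiently small $\kappa>0$. This is a contradiction. $\square$

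**Proof of Theorem 2.** Step 4 compares threshold rules based on at most $2nL^2$ variates, which are independent of part III. By the Vapnik–Chervonenkis inequality, the empirical and true errors of these rules differ uniformly by $O_P(\sqrt{\log n/n'})=o_P(1)$. So it suffices to exhibit one good candidate.

Constant rules deal with the case $t_+=1$. Otherwise fix $t_+<t<1$ and take the pair $(c,\eta)$ of Lemma 2.

Let $R_i$ be the conditional expectation of $e_i^2$ given part I and the preceding observations of the sweep. It is the mean squared error of $[V_i/c]_L$ on a fresh observation. The martingale $\sum_i(e_i^2-R_i)$ has increments bounded by $4L^2$, and is therefore $O_P(L^2\sqrt n)$. Lemma 2 now gives

$$\min_iR_i\le t+o_P(1).\tag{9}$$

Let $V$ attain this minimum.

*The space $\Gamma$.* Use the first sample and put $p=[V/c]_1$. Further truncation cannot increase the loss, so $E(Y-p)^2\le t+o_P(1)$.

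Let $\vartheta$ be independent with density $1-|\vartheta|$ on $[-1,1]$. For each $p\in[-1,1]$,

$$P(\vartheta>p)\le(1-p)^2/2,\qquad P(\vartheta<p)\le(1+p)^2/2.$$

The rule $\operatorname{sign}(V-c\vartheta)$ thus has error at most $E(Y-p)^2/2$. Some fixed threshold does at least as well.

*The space $\Gamma_N$.* Use the second sample. On the event that Step 2 is omitted, define it through (6) with fresh noise. Its observations are then exactly independent copies of a jointly normal pair $(X',Z)$, apart from the scaling and truncation, and (9) applies.

Each feature divided by its overall standard deviation is sub-Gaussian about its mean, with an absolute constant. So with probability tending to one, $\hat s_j^2\ge\operatorname{Var}(X_j)/2$ and $|\hat\nu_j-EX_j|\le\hat s_j$ for all $j$. On this event, truncation at $L^2$ affects a fresh $X$ or $X'$ with probability $o(L^{-2})$.

Let $w$ be the coefficient vector of $V$ in the original units. Since $E(Z-[Z]_L)^2\to0$, (9) shows that a function of $w^TX'$ predicts $Z$ with mean squared error at most $t+o_P(1)$. By joint normality,

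$$\frac{w^T\Sigma w}{w^T\Sigma w+(w^T\mu)^2}=\operatorname{Var}(Z\mid w^TX')\le t+o_P(1).$$

By (1), one of the threshold rules based on $V$ has error at most $h(t)+o_P(1)$.

In both cases we take expectations and let $t\downarrow t_+$. $\square$

**Proof of Theorem 4.** *Upper bound.* Fix $t_+<t<1$; the case $t_+=1$ is trivial. Use the rule of Section 4 without Step 2, and leave $n'$ observations of part II unused. Lemma 2 still holds, because its proof uses only the distribution of the pairs $(X_{iS},Y_i)$.

Let $\mathcal T$ consist of part III, the unused observations and the new observation. Interchanging the $i$th observation of the sweep with a member of $\mathcal T$ preserves both the joint law and $V_i$. So the expected error of $\operatorname{sign}(V_i-c\vartheta)$ on $\mathcal T$ equals its expected error on observation $i$, with $\vartheta$ as above. The latter is at most $E\min\{1,e_i^2/2\}$. Averaging over $i$ shows that the smallest error of a candidate on $\mathcal T$ has expectation at most $t/2+o(1)$.

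The candidates produce at most $Cn^2L^2$ error patterns on $\mathcal T$. Given the other observations and the unordered collection $\mathcal T$, part III is a uniformly random subset of $\mathcal T$. By Hoeffding's inequality for sampling without replacement [12], the errors on part III and on its complement in $\mathcal T$ are uniformly within $o_P(1)$ of those on $\mathcal T$. The new observation is a uniformly random member of that complement. Letting $t\downarrow t_+$ proves the bound.

*Lower bound.* We adapt Huber's least favourable contamination [13]. Fix $0<t<t_+$ and $p>1$ with $rt<f(p)$. Take $d'$, $\varepsilon$ and the repetition of features from the proof of Theorem 1.

Choose a uniformly random set $H$ of $\lfloor t(n+1)\rfloor$ observations. Outside $H$, every distinct feature equals $aY$ plus independent standard normal noise.

Let $y$ be the vector of labels on $H$, let $\phi$ be the standard normal density on $\mathbb R^H$, and put $\phi_y=\phi(\cdot-ay)$. On $H$ the distinct features are conditionally independent. The useful ones have density $\phi_y$, and the others have density proportional to $(\phi-\varepsilon\phi_y)_+$. For each fixed set of useful features, this law is exchangeable.

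The number $J=\int\max(\phi,\varepsilon\phi_y)$ lies in $[1,1+\varepsilon]$ and does not depend on $y$. Let each distinct feature be useful with prior probability $\varepsilon/J$, so that the law belongs to $\Gamma_E$ with probability tending to one. The marginal density of a feature on $H$ is

$$f_y=\max(\phi,\varepsilon\phi_y)/J.$$

Suppose that the new observation belongs to $H$, and call its coordinate $x_*$. Let $y'$ differ from $y$ only in this coordinate. On $\{\phi_y\ge\phi_{y'}\}$ we have $\sqrt{\phi_{y'}/\phi_y}=e^{-a|x_*|}$, and $f_y=f_{y'}$ unless $\varepsilon\phi_y>\phi$. By symmetry,

$$\int\big(\sqrt{f_y}-\sqrt{f_{y'}}\big)^2\le2a^2\int x_*^2\,\varepsilon\phi_y\Big(\frac{\varepsilon\phi_y}{\phi}\Big)^{p-1}\le Ca^2\varepsilon^pd^{p(p-1)rt}.$$

By (3) this is $o(1/d')$. The two product laws thus have total variation distance $o(1)$. The observations outside $H$ carry no information on the new label, so the Bayes error is at least $t/2-o(1)$. Let $t\uparrow t_+$. $\square$

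**Proof of Theorem 5.** The first example in the proof of Theorem 1 belongs to $\Gamma_F$, which gives the lower bound. For the upper bound we may assume $\gamma>\beta/3$, by Theorem 2, and $t_-<1$. Then $\rho_-<\gamma$. Fix $t\in(t_-,1)$ such that $\tau=\sqrt{rt}$ satisfies $\tau^2<\gamma$, and put $N=n+1$.

We use the unlabelled data to construct a list of possible label vectors, and then show that every member of the list is easy to predict. This scheme is related to list-decodable learning [5] and to transductive prediction [11]. The last step uses minimax duality, as in [1,14].

*Removing strong factors.* Regard each feature as a column $X_j\in\mathbb R^N$ and condition on the latent columns $M_j$ and the labels. Draw independent $\zeta_j\sim N(0,I_N)$. The columns $X_j+\zeta_j/L$ and $X_j-L\zeta_j$ are then independent.

Retain $j$ if $\|X_j-L\zeta_j\|^2\le N(1+L^2)+N^{3/4}$. Normal and $\chi^2$ tail bounds show that, with probability tending to one, all useful features are retained and every retained feature has $\|M_j\|^2\le3N^{3/4}$.

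From now on, sums run over retained features. Dividing $X_j+\zeta_j/L$ by $\sqrt{1+L^{-2}}$ gives columns $x_j\sim N(m_j,I_N)$, with $m_j=M_j/\sqrt{1+L^{-2}}$. They are independent given the retained set.

*A statistic with nonnegative mean.* Fix an even integer $K>8/\theta$. With $\phi$ the univariate standard normal density, define

$$\psi(z)=\frac{Ld^{-4\tau^2}}{\phi(z)}\sum_{k=0}^K(-1)^k\binom Kk\,1\{k\le Lz-2\tau L^2<k+1\}.$$

This function is supported on $[2\tau L,\,2\tau L+(K+1)/L]$, and $|\psi|\le CL$. For standard normal $\zeta$, direct integration gives

$$g(v):=E\psi(Lv+\zeta)=d^{-(v-2\tau)^2}(e^v-1)^K\,\frac{e^v-1}{v}\ge0.\tag{10}$$

For $v\in[1/L,4\tau]$, the support of $\psi$ gives $E\psi(Lv+\zeta)^2\le d^{-(v-2\tau)^2+o(1)}\le d^{o(1)}g(v)$. For other $v$ it gives the bound $d^{-4\tau^2+o(1)}$. Hence, uniformly in $v$,

$$E\psi(Lv+\zeta)^2\le d^{o(1)}\{d^{-4\tau^2}+g(v)\}.$$

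Let $\mathcal N$ be a symmetric $1/n$-net of the unit sphere in $\mathbb R^N$, of size at most $\exp(Cn\log n)$. For $u\in\mathcal N$ put

$$T(u)=\sum_j\psi(u^Tx_j),\qquad G(u)=\sum_jg(u^Tm_j/L).$$

By Bernstein's inequality and a union bound, with probability tending to one,

$$|T(u)-G(u)|\le\tfrac12G(u)+d^{o(1)}\Big(\sqrt{nd^{1-4\tau^2}}+n\Big)\qquad\text{for all }u\in\mathcal N.$$

Since $(\beta-\gamma)/2<\tau^2<\gamma$, we can fix $\kappa>0$ so small that the last term is $o(\Theta)$, where $\Theta=d^{1-\beta-\tau^2-\kappa}$. We work on the event that

$$|T(u)-G(u)|\le G(u)/2+\Theta/4\qquad\text{for all }u\in\mathcal N.\tag{11}$$

*The list.* Let $\mathcal Y$ consist of all $y\in\{\pm1\}^N$ with the following property: whenever $u\in\mathcal N$ and $|au^Ty-\tau L|\le1$, we have $\max\{T(u),T(-u)\}\ge\Theta$. This list is computed without labels.

At least half of the useful features have the same sign. For the true label vector and any such $u$, (10) therefore gives $\max\{G(u),G(-u)\}\ge d^{1-\beta-\tau^2-o(1)}$. By (11), the true label vector belongs to $\mathcal Y$.

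*Prediction on the list.* Hold all columns fixed, and let $y$ have an arbitrary distribution on $\mathcal Y$. Put $p_i=E(y_i\mid y_1,\dots,y_{i-1})$. Let $e$ be the vector of martingale differences $y_i-p_i$, set to zero after their sum of squares first reaches $tn$. By Azuma's inequality, except with probability $O(d^{-3})$,

$$\Big|\sum_ie_ip_i\Big|\le4L\sqrt N,\qquad|e^Tm_j|\le4L\|m_j\|\quad\text{for all retained }j.$$

Suppose that these bounds hold and that $\|e\|^2\ge tn$. Let $u\in\mathcal N$ be nearest to $e/\|e\|$. Since $e^Ty=\|e\|^2+\sum_ie_ip_i$ and $\|e\|^2\le tn+4$, we have $au^Ty=\tau L+o(1)$.

On the other hand, $|u^Tm_j|/L\le Cn^{-1/8}$ for all retained $j$. By (10), $G(\pm u)\le Cdn^{-K/8}\le1$, and by (11), $T(\pm u)<\Theta$. This contradicts $y\in\mathcal Y$.

Consequently $E\sum_i(y_i-p_i)^2\le tn+o(n)$, uniformly over distributions on $\mathcal Y$. The predictions $\operatorname{sign}(p_i)$ make an expected number of mistakes equal to

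$$\tfrac12E\sum_i(1-|p_i|)\le\tfrac12E\sum_i(y_i-p_i)^2\le tn/2+o(n).$$

By the minimax theorem for finite games, one randomized sequential strategy achieves this bound for every $y\in\mathcal Y$. It depends only on $\mathcal Y$. If $\mathcal Y$ is empty, use any strategy.

Finally, insert the new observation at a uniformly random position among the training observations before constructing $\mathcal Y$. Let the strategy predict its label from the preceding labels. The error probability is the expected number of mistakes divided by $N$, which is at most $t/2+o(1)$. Let $t\downarrow t_-$. $\square$
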